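# How Much Pruning Does a Nearest Neighbor Classifier Need Under Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard defense for the 1-nearest neighbor classifier deletes as few training points as possible so that no two opposite labels lie within distance $s$. We ask how small $s$ can be if this step is to remove label noise. Let $\lambda$ be the expected number of training points in a ball of radius $s$. One might expect pruning to behave like a majority vote among $\lambda$ points. We show that it does much better, by an amount that depends on the dimension $d$.

For uniform inputs and fixed $\lambda$, the worst-case excess risk in the large sample limit is $\Theta(1/\lambda)$ for $d=1$, $\exp(-\Theta(\lambda^{2/3}))$ for $d=2$, and $\exp(-(1/2+o(1))\lambda)$ for $d\ge3$. For a vote it is of order $\lambda^{-1/2}$. The upper bounds extend to every input density, with no smoothness or margin assumption. We also find the sharp threshold at which the pruned classifier becomes robust. For uniform inputs in dimension at least two, $\lambda=2\log n$ suffices at every noise rate below one half, and the constant 2 is optimal. In dimension one, no constant suffices.

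## 1 Introduction

Label noise makes nearest neighbor classifiers easy to attack. Wang, Jha and Chaudhuri [17] proved that wherever both labels can occur, the robustness radius of the $k$-nearest neighbor classifier tends to zero for each fixed $k$. They proposed training on a subset of the data in which opposite labels are far apart. Their practical algorithm, RobustNNApprox, joins nearby points with opposite labels and deletes a minimum vertex cover of the resulting graph.

The separation is meant to create a margin between the classes, so its size is tied to the attack radius. An informal picture in Appendix C of [17] suggests a second effect. In a region where 60% of the labels are 1, the points labeled 0 are outnumbered and should all disappear. This effect does not involve the attack radius, and it could occur at a far smaller scale. At what scale does it begin? Is pruning there anything more than a local vote?

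We answer both questions by studying pruning radii comparable to the spacing of the sample. Our first result is a sharp threshold for robustness. In dimension at least two, the threshold is set by minority points with no opposite label nearby, and it stays bounded as the noise rate approaches one half. The corresponding threshold for a vote diverges.

Our second result is an analogue of the Cover–Hart theorem for pruning at constant mean degree. The limiting excess risk decays polynomially in the degree on the line, as a stretched exponential in the plane, and exponentially in higher dimensions. We prove matching lower bounds in all three cases.

**Related Work.** Pruning by vertex cover goes back to Gottlieb, Kontorovich and Krauthgamer [9]. Kontorovich and Weiss [11] proved Bayes consistency when the radius is selected by structural risk minimization. Yang et al. [18] developed the method as a general defense. Bhattacharjee and Chaudhuri [2] proved its robust consistency at a fixed radius, where $\lambda$ is of order $n$. In [3] they treated the robustness of voting rules with growing neighborhoods.

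The closest result on uniform recovery is due to Morris, Murray and Stinson [13], who study the related problem of empirical adversarial training. Their hypotheses require $\lambda$ to grow as a power of $n$, and they note heuristically that a logarithmic number of points per ball is the natural scale. They also locate the decision boundary, which we do not attempt. The limiting risk of voting is classical [4, 5]. We know of no earlier analysis of the limiting risk of pruning at constant degree, or of its robustness threshold.

Our proofs draw on random matching and statistical physics. In the plane we use theorems of Leighton and Shor [12] and Shor [16]. Sentenac et al. [15] computed the maximum matching size in the balanced one-dimensional graph, where the order $1/\lambda$ also appears. Our dyadic decomposition follows the idea of Ajtai, Komlós and Tusnády [1]. The comparison of bulk fluctuations with boundary costs comes from the random field Ising model [10, 7], and our planar exponent parallels the correlation length found there by Ding and Wirth [6]. Thresholds governed by isolated vertices are familiar from random geometric graphs [14].

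## 2 The Setting

### 2.1 Data

The training set consists of $n$ independent examples in $\mathbb R^d\times\{0,1\}$, with $d$ fixed. Distances are Euclidean, and $B(x,r)$ is a closed ball. The marginal $\mu$ has Lebesgue density $h$. We write $\eta(x)=\Pr(Y=1\mid X=x)$ and $g=\mathbb 1(\eta\ge1/2)$, and set
$$p=\max(\eta,1-\eta),\qquad q=1-p,\qquad \gamma=p-q.$$

### 2.2 Robustness and Risk

**Definition 2.1** ([17]). A classifier $f$ is *robustly correct* at $x$ at radius $r$ if it equals $g(x)$ throughout the open ball of radius $r$ about $x$. Its *R-accuracy* $\mathrm{Racc}(f,r)$ is the $\mu$-measure of the set of such $x$.

The *excess risk* of $f$ is
$$\mathcal E(f)=\Pr(f(X)\ne Y)-\Pr(g(X)\ne Y)=\int\gamma\,\mathbb 1(f\ne g)\,d\mu.$$

### 2.3 The Pruned Classifier

Two training points *collide* if their labels differ and their distance is at most $s$. A set with no collisions is *separated*.

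**Definition 2.2.** Let $I$ be a separated subset of the training set of maximum cardinality. We call its elements *survivors*. The *pruned classifier* $f_n$ is the 1-nearest neighbor classifier trained on $I$.

This is Algorithm 2 of [17] with parameter $s/2$. Our results hold for every measurable way of breaking ties. We measure the radius $s=s_n$ by
$$\lambda_n=n\,\mathrm{vol}(B(0,s_n)),$$
so that about $\lambda_nh(x)$ training points lie within distance $s_n$ of $x$.

## 3 A Sharp Threshold for Robustness

The threshold is determined by the function
$$J(z)=\begin{cases}h(z)\gamma(z),&d=1,\\ h(z)p(z),&d\ge2.\end{cases}$$

**Theorem 3.1.** Let $K=B(x,r)$ with $r>0$. Suppose that $h$ and $\eta$ are continuous near $K$, and that $h>0$ and $\eta\ne1/2$ on $K$. Let $\lambda_n\ge1$ and $\lambda_n/\log n\to\nu\in[0,\infty)$. Then the probability that $f_n$ is robustly correct at $x$ at radius $r$

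(a) tends to 1 if $\nu\min_KJ>1$;

(b) tends to 0 if $\nu\min_KJ<1$ and $0<\eta<1$ on $K$.

Integrating over $x$ gives the following consequence.

**Corollary 3.2.** Let $\mu$ be uniform on $[0,1]^d$ and let $\lambda_n=\nu\log n$ with $\nu>0$. If $d\ge2$ and $\nu\ge2$, then for every continuous $\eta$ and every $r>0$,
$$\liminf_n\mathbb E\,\mathrm{Racc}(f_n,r)\ge\mu\{x: B(x,r)\subset(0,1)^d,\ \eta\ne\tfrac12\text{ on }B(x,r)\}.$$
If $d=1$ or $\nu<2$, there is a constant $\eta\ne1/2$ for which $\mathbb E\,\mathrm{Racc}(f_n,r)\to0$ for every $r>0$.

A single pruning radius therefore removes the noise at all attack radii, so the learner need not know $r$ for this purpose. Voting at the same scale has no such guarantee.

**Proposition 3.3.** Assume the hypotheses of Theorem 3.1, with $0<\eta<1$ on $K$. Consider the classifier that predicts at $z$ the majority label in $B(z,s_n)$. If $\nu\min_Kh(\sqrt p-\sqrt q)^2<1$, the probability that it is robustly correct at $x$ at radius $r$ tends to 0.

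Take $h=1$ and $\eta=0.6$, the noise level in the example of [17]. Pruning has threshold $\frac53\log n$ when $d\ge2$ and $5\log n$ when $d=1$. Voting needs more than $49\log n$ points per ball.

## 4 The Risk of Pruning at Constant Degree

We now hold $\lambda_n=\lambda$ fixed. By Theorem 3.1, robust correctness then fails in noisy regions. The classifier can nevertheless be very accurate.

**Theorem 4.1 (Upper bound).** There are functions $\Psi_d:(0,\infty)\to[0,1]$ such that, for every density $h$ and every measurable $\eta$,
$$\limsup_n\mathbb E\,\mathcal E(f_n)\le\int\Psi_d(\lambda h(x))\,d\mu(x).$$
They satisfy
$$\Psi_1(\lambda)\le\frac{16}\lambda,\qquad\Psi_2(\lambda)\le Ce^{-c\lambda^{2/3}},\qquad\Psi_d(\lambda)\le e^{-(1/2-o(1))\lambda}\quad(d\ge3).$$
Here $c,C>0$ are absolute constants, and $o(1)$ refers to $\lambda\to\infty$ with $d$ fixed.

**Theorem 4.2 (Lower bound).** Let $\mu$ be uniform on $[0,1]^d$. For every sufficiently large $\lambda$ there is a constant $\eta$ such that
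$$\liminf_n\mathbb E\,\mathcal E(f_n)\ge\begin{cases}c/\lambda,&d=1,\\ e^{-C\lambda^{2/3}},&d=2,\\ c\lambda^{-d}e^{-\lambda/2},&d\ge3,\end{cases}$$
where $c,C>0$ depend only on $d$.

**Why the Dimension Matters.** The following heuristic guides the proofs. Giving a region of diameter $\ell s$ to the minority label requires clearing its boundary, which costs about $\lambda\ell^{d-1}$ points. A typical fluctuation inside the region gains about $\sqrt{\lambda\ell^d}$ points. On the line, the gain wins once $\ell$ is of order $\lambda$. In the plane the two terms scale alike, and gains must accumulate over many scales. For $d\ge3$ the cost dominates at large scales, and small regions determine the exponent.

**Comparison with Voting.** When $\gamma=\lambda^{-1/2}$, a vote among about $\lambda$ labels is wrong with probability bounded away from zero. Its worst-case excess risk is therefore $\Omega(\lambda^{-1/2})$. Pruning does better because the optimization passes information along chains of collisions. This is a comparison at equal radius, and we make no claim about minimax rates in $n$. We also leave the leading constant for $d=1$ and the constant in the exponent for $d=2$ undetermined.

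## A Proofs for Section 3

**Notation.** In both appendices we rescale space so that $s=1$. We write $|A|$ for volume, normalized so that the unit ball has volume 1, and Poisson intensities refer to this normalization. We write $\#A$ for cardinality and $A^t$ for the closed $t$-neighborhood of $A$.

The locally more probable label is *red* and the other is *blue*. The numbers of red and blue points in $A$ are $\mathcal R(A)$ and $\mathcal B(A)$. The set of points colliding with some point of $A$ is $N(A)$, and $I_b$ is the set of blue survivors.

**Lemma A.1.**

(a) Every training point is within distance 1 of a survivor.

(b) If a set $A$ of blue points satisfies $\#A>\#N(A)$, it contains a survivor.

(c) Let $\theta>1$. Every blue survivor $y$ belongs to a set $A\subset B(y,2\log_\theta n)$ of blue points such that $\#N(A)<\theta\,\#A$, and such that $A$ is connected when points within distance 2 are joined.

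*Proof.* If (a) failed, we could add a point to $I$. If (b) failed, $(I\setminus N(A))\cup A$ would be a larger separated set.

For (c), every $T\subset N(I_b)$ has at least $\#T$ neighbors in $I_b$, since otherwise exchanging those neighbors for $T$ would enlarge $I$. By Hall's theorem there is an injection $\pi:N(I_b)\to I_b$ along collisions. Put $A_0=\{y\}$ and $A_{k+1}=A_k\cup\pi(N(A_k))$. The set $A_k\subset I_b$ is connected and lies in $B(y,2k)$, and $\#A_{k+1}\ge\#N(A_k)$. If $\#N(A_k)\ge\theta\,\#A_k$ for all $k\le\log_\theta n$, these sets would grow beyond $n$ points. ∎

**Poisson Comparison.** Let examples arrive at the times of a unit rate Poisson process. The red points arriving before time $(1-\epsilon)n$ and the blue points arriving before time $(1+\epsilon)n$ form independent Poisson processes. With probability tending to 1, the $n$-th arrival falls between these two times.

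Fix $z\in K$, $a<h(z)p(z)$ and $b>h(z)q(z)$. By continuity, thinning and superposition, there is a ball $O$ about $z$, fixed before rescaling, with the following property. With probability tending to 1, the red training points in $O$ contain a Poisson process of intensity $a\lambda_n$ on $O$, and the blue ones are contained in an independent process of intensity $b\lambda_n$. The same holds with all inequalities and inclusions reversed. In the rest of this appendix, $\mathcal R$ and $\mathcal B$ count points of these homogeneous processes.

*Proof. (Of Theorem 3.1(a))* Fix $z\in K$. Choose $\epsilon\in(0,1)$ and
$$h(z)q(z)<b<b_1<b_2<a<h(z)p(z)$$
such that $\nu j(1-\epsilon)^d>1$, where $j=a$ for $d\ge2$ and $j=a-b_2$ for $d=1$. Tile space by cubical cells of diameter $\epsilon$. A constant $\theta>1$ is chosen below.

Suppose a blue point survives in the ball concentric with $O$ of half its radius. Since $s_n\log n\to0$, the set $A$ from Lemma A.1(c) satisfies $A^1\subset O$ for large $n$. Let $U$ be the union of the cells containing its points. Then $U^{1-\epsilon}\subset A^1$, so
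$$\mathcal R(U^{1-\epsilon})\le\theta\,\mathcal B(U).\tag{1}$$
By connectivity, there are at most $O(n)C^m$ possible sets $U$ with $m$ cells, where $C$ depends on $d$ and $\epsilon$.

Fix one of them, and put $u=|U|$ and $v=(u^{1/d}+1-\epsilon)^d$. The Brunn–Minkowski inequality gives $|U^{1-\epsilon}|\ge v$. The number $t=\frac12\log(av/(b_1u))$ lies in an interval $(0,T]$ that does not depend on $U$. Choose $\theta>1$ so that $b(e^{\theta t}-1)\le b_1(e^t-1)$ throughout this interval. By Markov's inequality, (1) has probability at most
$$\exp\left(\lambda_n\left[b_1u(e^t-1)+av(e^{-t}-1)\right]\right)=\exp\left(-\lambda_n(\sqrt{av}-\sqrt{b_1u})^2\right).$$

Next,
$$\sqrt{av}\ge\sqrt{b_2u}+\sqrt{j(1-\epsilon)^d}.$$
For $d\ge2$ this follows from superadditivity of $x\mapsto x^{d/2}$. For $d=1$ it is the Cauchy–Schwarz inequality. Hence
$$(\sqrt{av}-\sqrt{b_1u})^2\ge j(1-\epsilon)^d+(\sqrt{b_2}-\sqrt{b_1})^2u.$$
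The probability that some $U$ satisfies (1) is therefore at most
$$O(n)\,e^{-\lambda_nj(1-\epsilon)^d}\sum_{m\ge1}C^me^{-c\lambda_nm}\longrightarrow0.$$

Return to the original scale. By compactness, with probability tending to 1 a fixed neighborhood of $K$ contains no blue survivor. Since $h>0$ on $K$, Lemma A.1(a) shows that the largest distance from a point of $K$ to the survivors tends to 0 in probability. Thus all of $K$ is classified red with probability tending to 1. ∎

*Proof. (Of Theorem 3.1(b) and Proposition 3.3)* For fixed $w>w'>0$ and all $\lambda\ge1$, independent Poisson variables satisfy
$$\Pr\left(\mathrm{Poi}(\lambda w')>\mathrm{Poi}(\lambda w)\right)\ge c\lambda^{-1}e^{-\lambda(\sqrt w-\sqrt{w'})^2},\tag{2}$$
with $c=c(w,w')>0$. To see this, require the values $k+1$ and $k$, where $k=\lfloor\lambda\sqrt{ww'}\rfloor$, and apply Stirling's formula.

Choose $z$ in the interior of $K$ with $\nu J(z)<1$. Use the reversed comparison, with $a>h(z)p(z)$, $0<b<h(z)q(z)$, and $O$ in the interior of $K$. Let $U$ be a ball of volume $u$, so that $v=|U^1|=(u^{1/d}+1)^d$.

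The quantity $(\sqrt{av}-\sqrt{bu})^2$ tends to $a$ as $u\to0$. For $d=1$, it equals $a-b$ at $u=b/(a-b)$. We can therefore choose $a,b,u$ so that $\nu(\sqrt{av}-\sqrt{bu})^2<1$. By (2), the event $\mathcal B(U)>\mathcal R(U^1)$ then has probability at least $n^{-1+c'}$ for some $c'>0$ and all large $n$.

The rescaled ball $O$ contains order $n/\lambda_n$ disjoint translates of $U^1$, and these give independent trials. With probability tending to 1, one trial succeeds. Lemma A.1(b) then gives a blue survivor in $O$, at which $f_n$ predicts blue. This proves (b).

For Proposition 3.3, apply the same argument to the event $\mathcal B(U)>\mathcal R(U)$, with $U$ a unit ball. ∎

## B Proofs for Section 4

### B.1 Reduction to a Poisson Window

Let $W=[0,L]^d$ in rescaled coordinates, and let $W_b$ be the part of $W$ classified blue.

**Lemma B.1.** There are functions $\Psi_d$ obeying the bounds of Theorem 4.1 with the following property. Given $\lambda$ and $p\ge q$ with $p+q=1$, there is a function $\Gamma\in[0,1]$ of the training points in $W^1$ such that $|W_b|/|W|\le\Gamma$, whatever the other training points are. When the red and blue points in $W^1$ are independent Poisson processes of intensities $p\lambda$ and $q\lambda$,
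$$\limsup_{L\to\infty}\gamma\,\mathbb E\Gamma\le\Psi_d(\lambda).$$

*Proof. (Of Theorem 4.1)* With $m=h(2\eta-1)$,
$$\mathcal E(f_n)=\int\left[m_+\mathbb 1(f_n=0)+m_-\mathbb 1(f_n=1)\right]dz.$$
Replace $m_\pm(z)$ by the average of $m_\pm(z-s_nw)$ over $w\in W$. By continuity of translation in $L^1$, this changes the integral by $o(1)$, uniformly over classifiers. Fubini's theorem gives
$$\mathcal E(f_n)=\int\gamma(x)\frac{|\{w\in W:f_n(x+s_nw)\ne g(x)\}|}{|W|}\,d\mu(x)+o(1).\tag{3}$$

At a common Lebesgue point $x$ of $h\eta$ and $h(1-\eta)$, the rescaled sample in any bounded window converges in total variation to independent Poisson processes of intensities $p(x)\lambda h(x)$ and $q(x)\lambda h(x)$. Bound the fraction in (3) by $\Gamma$. Let $n\to\infty$ and then $L\to\infty$, using the reverse Fatou lemma each time. ∎

Lemma B.1 rests on two estimates. For a point set $\Pi$, define
$$\Delta_\lambda(\Pi)=\max_{A\subset\Pi\cap W}\left(\#A-\lambda|A^{1/2}|\right).$$

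**Lemma B.2.** If $\Pi$ is Poisson of intensity $\lambda$, then $\limsup_L\mathbb E\Delta_\lambda(\Pi)/|W|$ is at most 4 for $d=1$, and at most $C\lambda e^{-c\lambda^{2/3}}$ for $d=2$.

**Lemma B.3.** Let $d\ge3$ and $\epsilon_0>0$. There is $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$ and $a,b\in[1/4,1]$. Let the red and blue points be independent Poisson processes of intensities $a\lambda$ and $b\lambda$, and let
$$\Delta=\max_A\left(\frac{\#A}{b\lambda}-\frac{\mathcal R(A^1)}{a\lambda}\right),$$
where $A$ ranges over sets of blue points in $W$. Then
$$\limsup_L\mathbb E\Delta/|W|\le e^{-(\min(a,b)-\epsilon_0)\lambda}.$$

*Proof. (Of Lemma B.1)* Here $I_b$ and $I_r$ denote the blue and red survivors in $W$. We write $o(|W|)$ for functions of the points in $W^1$ whose expected absolute value is $o(|W|)$. Counts of points near $\partial W$ are examples. In each case below, $\Gamma$ is the resulting bound on $|W_b|/|W|$, truncated at 1. We may assume $\gamma>0$.

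Replacing $I\cap W$ by the red points of $W$ at distance more than 1 from $\partial W$ preserves separation. Therefore
$$\#I_b+\#I_r\ge\mathcal R(W)-o(|W|).\tag{4}$$

*Dimensions one and two.* Put $q'=\max(q,1/4)$, so that $p-q'\ge\gamma/2$. Every point within distance $1/2$ of a survivor receives that survivor's label. Hence
$$\#I_b\le q'\lambda|W_b|+\Delta_{q'\lambda}(\mathcal B)+o(|W|),$$
$$\#I_r\le p\lambda|W\setminus W_b|+\Delta_{p\lambda}(\mathcal R)+o(|W|).$$
Since $\mathcal R(W)=p\lambda|W|+o(|W|)$, inequality (4) gives
$$\tfrac12\gamma\lambda|W_b|\le\Delta_{q'\lambda}(\mathcal B)+\Delta_{p\lambda}(\mathcal R)+o(|W|).$$
Adding points can only increase $\Delta_{q'\lambda}$, so Lemma B.2 bounds both terms. This yields the bounds on $\Psi_1$ and $\Psi_2$.

*Dimension at least three.* Fix $\epsilon_0\le1/2$, and put $a=(1+\epsilon_0\gamma)/2\le p$ and $b=1-a\ge q$. The quantity $\Delta$ increases when blue points are added or red points are removed, so the bound of Lemma B.3 also holds at intensities $p\lambda$ and $q\lambda$.

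No red point in $I_b^1$ survives, so (4) gives $\mathcal R(I_b^1)\le\#I_b+o(|W|)$. Taking $A=I_b$ in the definition of $\Delta$ yields
$$\epsilon_0\gamma\,\#I_b\le\lambda\Delta+o(|W|).$$
By Lemma A.1(a), a point classified blue is either within distance 2 of a blue survivor or has no training point within distance 1. The second event has probability $e^{-\lambda}$. For $\lambda\ge\lambda_0$ we obtain
$$\limsup_L\gamma\,\mathbb E\Gamma\le2^d\epsilon_0^{-1}\lambda e^{-(1/2-2\epsilon_0)\lambda}+e^{-\lambda}.$$
This bound is uniform in $\gamma$, and $\epsilon_0$ is arbitrarily small. ∎

### B.2 The Line and the Plane

*Proof. (Of Lemma B.2)* Let $d=1$. The process $\zeta(t)=\Pi([0,t])-\lambda t/2$ is a martingale with $\mathbb E\zeta(L)^2=\lambda|W|$. Define a step function $\tilde\zeta$ that starts at 0 and is reset to $\zeta$ whenever their difference reaches $\lambda/4$ in absolute value.

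Then $|\zeta-\tilde\zeta|\le\lambda/4$, and every jump of $\tilde\zeta$ has size at least $\lambda/4$. Its total variation on $W$ is thus at most $4/\lambda$ times the sum of its squared jumps. By optional stopping, the expected total variation is at most $4|W|$.

Each component of $A^{1/2}$ has the form $[y-\frac12,y'+\frac12]$ with $y,y'\in A$. Its contribution to $\#A-\lambda|A^{1/2}|$ is at most
$$\zeta(y')-\zeta(y-)-\lambda/2\le\tilde\zeta(y')-\tilde\zeta(y-).$$
Summing over components bounds $\Delta_\lambda(\Pi)$ by the total variation.

Now let $d=2$. We use the Leighton–Shor theorem [12], in the form given in [8, Theorem 1.1]. For $N\ge2$ independent uniform points in the unit square, with probability at least $1-C/N$ their empirical measure can be coupled to the uniform measure with all displacements at most $C(\log N)^{3/4}/\sqrt N$.

We may assume $\lambda$ is large. Tile the plane by squares $Q$ with $\lambda|Q|=M=\exp(c_1\lambda^{2/3})$, and let $N=\Pi(Q)$. If $M/2\le N\le2M$, the displacement bound, scaled to $Q$, is at most $C\lambda^{-1/2}(\log2M)^{3/4}$. This is at most $1/2$ when $c_1$ is small. When the coupling exists, every $A\subset\Pi$ satisfies
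$$\#(A\cap Q)\le\frac N{|Q|}|A^{1/2}\cap Q|\le\lambda|A^{1/2}\cap Q|+|N-M|.$$
In all other cases use $\#(A\cap Q)\le N$, noting that $N\le2|N-M|$ outside $[M/2,2M]$. The expected error per square is at most $C\sqrt M$. Per unit volume this is $C\lambda/\sqrt M$, as required. ∎

### B.3 Higher Dimensions

*Proof. (Of Lemma B.3)* We first show that large-scale fluctuations use only a small part of the boundary cost. We then split what remains into local terms and bound each one by the Brunn–Minkowski inequality.

Put $\kappa=\min(a,b)$, $\beta=\mathcal B/(b\lambda)$ and $\alpha=\mathcal R/(a\lambda)$. Both random measures have mean $|\cdot|$. Fix a small $\epsilon<1/4$ and put $\delta=1-2\epsilon$. Tile space by closed cubical *cells* of diameter $\epsilon$. A dyadic cube of *level* $k$ has $2^k$ cells per side. Position the grid so that $W^2$ lies in a dyadic cube $Q^*$, of level $k^*$, with $|Q^*|\le C|W|$.

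Define $v_0$ and $T$ by
$$v_0^{1-2/d}=128,\qquad T=\tfrac12\log(v_0/|\text{cell}|).$$
Choose $\tau\in(0,1/4]$ with $2\tau Tv_0\le\epsilon$. Then choose a large level $k_0$, and call its cubes *blocks*. We require $w=v_0/|\text{block}|$ to satisfy $Tw\le1$ and $2T^2wv_0\le\epsilon$. Step 2 imposes further lower bounds on $k_0$. None of these choices depends on $\lambda,a,b$ or $L$.

**Step 1: Discretization.** A *configuration* is a pair $(U,Z)$ of nonempty unions of cells with $\mathrm{dist}(U,Z)\ge\delta$. Write $V=Z^c$ and $G=V\setminus U$. Cells belonging to neither $U$ nor $Z$ are *gap cells*.

Given a nonempty set $A$ of blue points in $W$, let $U$ consist of the cells meeting $A$, and let $Z$ consist of the cells not contained in $A^1$. This is a configuration. Add cells to $U$ or $Z$ until the configuration is maximal. Every gap cell is now at distance less than $\delta$ from both $U$ and $Z$. Since $A\subset U\subset V\subset A^1$, it suffices to bound
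$$\beta(U)-\alpha(V)=\beta^\circ(U)-\alpha^\circ(V)-|G|$$
over maximal configurations with $V\subset W^1$. The superscript $\circ$ denotes subtraction of the mean.

**Step 2: Large scales.** Let $(\xi,S)$ be $(\beta^\circ,U)$ or $(\alpha^\circ,V)$. Let $\xi_k$ be the function equal to $\xi(Q)/|Q|$ on each cube $Q$ of level $k$. Then
$$\xi(S)=\int_S(\xi_0-\xi_{k_0})+\sum_{k=k_0}^{k^*-1}\int_S(\xi_k-\xi_{k+1})+\int_S\xi_{k^*}.$$
The last term is at most $|\xi(Q^*)|$ in absolute value, and this has expectation $O(|W|^{1/2})$.

Consider a cube $Q$ of level $k+1$. If exactly one of two adjacent cells belongs to $S$, then one of the two is a gap cell. The edge isoperimetric inequality for the grid therefore gives
$$\min(|Q\cap S|,|Q\setminus S|)\le C2^k|G\cap Q|.$$
The function $\xi_k-\xi_{k+1}$ has mean zero on $Q$ and is bounded there by $2\max_Q|\xi_k|$. With $t_k=2^{-5k/4}$, it follows that
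$$\left|\int_{S\cap Q}(\xi_k-\xi_{k+1})\right|\le C2^{-k/4}|G\cap Q|+|Q|\max_Q(|\xi_k|-t_k)_+.$$

For large $k_0$, the first terms on the right sum to at most $\tau|G|$. The second terms do not depend on the configuration. Since $d\ge3$, the Poisson tail bound gives
$$\Pr(|\xi_k|>t_k)\le2e^{-c\lambda2^{kd}t_k^2}\le2e^{-c\lambda2^{k/2}},$$
with $c=c(d,\epsilon)>0$. Also $\mathbb E\xi_k^2\le1$ for large $\lambda$. By Cauchy–Schwarz, the second terms have total expectation at most $Ce^{-\lambda}|W|$ when $k_0$ is large.

Let $\phi$ and $\psi$ be $\mathbb 1_U$ and $\mathbb 1_Z$ minus their respective averages on each block. Up to an error that does not depend on the configuration and has expectation at most $Ce^{-\lambda}|W|+o(|W|)$, we have bounded $\beta(U)-\alpha(V)$ by
$$H=\int\phi\,d\beta+\int\psi\,d\alpha-(1-2\tau)|G|.$$

**Step 3: Local terms.** A block without gap cells lies wholly in $U$ or wholly in $Z$, so $\phi=\psi=0$ on it. A *cluster* is a connected component of the union of the remaining closed blocks. A *pattern* $P$ is a cluster of some maximal configuration with $V$ bounded, together with the types of its cells.

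We have $H=\sum_PH_P$, where $H_P$ restricts all three terms of $H$ to $P$ and depends on the configuration only through the pattern. Thus
$$\mathbb E(\max H)_+\le C|W|\sum_P\mathbb E(H_P)_+,\tag{5}$$
where the sum runs over all patterns containing a fixed block. At most $C^m$ of these have $m$ blocks.

Let $F(x)=e^x-1-x$, and define
$$\Lambda_P(t)=\int_P\left[F(t\phi)+F(t\psi)\right]-t(1-2\tau)|G\cap P|.$$
The functions $\phi$ and $\psi$ have mean zero on $P$, and $F(\theta x)\le\theta F(x)$ for $0\le\theta\le1$. The exponential formula for Poisson processes therefore gives $\mathbb Ee^{t\kappa\lambda H_P}\le e^{\kappa\lambda\Lambda_P(t)}$. Consequently
$$\mathbb E(H_P)_+\le(t\kappa\lambda)^{-1}e^{\kappa\lambda\Lambda_P(t)}\qquad(t>0).\tag{6}$$
Since $F(x)\le x^2$ for $|x|\le1$,
$$\Lambda_P(t)\le t^2\int_P(\phi^2+\psi^2)-\tfrac t2|G\cap P|\qquad(0<t\le1).\tag{7}$$

For a pattern with $m$ blocks, the integral in (7) is at most $2m|\text{block}|$, while $|G\cap P|\ge m|\text{cell}|$. A fixed small $t$ thus gives $\Lambda_P(t)\le-cm$. Hence there is $m_0$, independent of $\lambda$, such that patterns with more than $m_0$ blocks contribute at most $e^{-\lambda}$ to the sum in (5) for large $\lambda$.

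Finitely many patterns remain. We claim that each has some $t>0$, independent of $\lambda,a,b$, with
$$\Lambda_P(t)\le-\delta^d+2\epsilon.\tag{8}$$
Given the claim, (5) and (6) yield
$$\limsup_L\mathbb E\Delta/|W|\le Ce^{-\lambda}+Ce^{-\kappa\lambda(\delta^d-2\epsilon)}.$$
The lemma follows by taking $\epsilon$ small and then $\lambda$ large.

**Step 4: Extending a pattern.** Because $P$ is compact and connected, each component $O$ of its complement has connected boundary. This is the unicoherence of $\mathbb R^d$. The boundary $\partial O$ lies in blocks without gap cells, hence in $U\cup Z$, and hence in just one of these two sets. Give all of $O$ that type, and keep the types inside $P$. Call the resulting sets $U'$ and $Z'$.

A segment from $U'$ to $Z'$ meets both $U$ and $Z$, either at its endpoints or where it leaves their components. So $\mathrm{dist}(U',Z')\ge\delta$.

Both sets are nonempty. Indeed, by maximality a gap cell of $P$ has an interior point at distance less than $\delta$ from $Z$. The segment from it to a nearest point of $Z$ avoids $U$, so it stays in $G$ until its endpoint. That endpoint therefore lies in $P$. The same argument applies to $U$.

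The complement of $P$ has exactly one unbounded component. Since $\Lambda_P$ is symmetric in the two types, we may assume this component lies in $Z'$. Put $V'=(Z')^c$, $u=|U'|$ and $v=|V'|$. Then $|G\cap P|=v-u$, and Brunn–Minkowski gives
$$v^{1/d}\ge u^{1/d}+\delta.\tag{9}$$
Moreover $\phi\mathbb 1_P=\mathbb 1_{U'}-\bar u$ and $\psi\mathbb 1_P=\bar v-\mathbb 1_{V'}$ almost everywhere, where $\bar u$ and $\bar v$ are the block averages of $\mathbb 1_{U'}$ and $\mathbb 1_{V'}$.

**Step 5: Proof of (8).** Suppose $v\ge v_0$. The integral in (7) is at most $u+v\le2v$, and (9) gives $v-u\ge\delta v^{1-1/d}$. With $t=(v-u)/(8v)$,
$$\Lambda_P(t)\le-\frac{(v-u)^2}{32v}\le-\frac{\delta^2v^{1-2/d}}{32}\le-1.$$

Suppose instead that $v<v_0$, and take $t=\frac12\log(v/u)\in(0,T]$. Both $\bar u$ and $\bar v$ are at most $w$ and have integral at most $v_0$. The function $F(t\phi\mathbb 1_P)$ is at most $F(t)$ on $U'$ and at most $t^2\bar u^2$ elsewhere. Likewise, $F(t\psi\mathbb 1_P)$ is at most $F(-t)$ on $V'$ and at most $t^2\bar v^2$ elsewhere. Thus
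$$\begin{aligned}\Lambda_P(t)&\le uF(t)+vF(-t)-t(v-u)+2\tau Tv_0+2T^2wv_0\\&\le-(\sqrt v-\sqrt u)^2+2\epsilon.\end{aligned}$$
By (9), $\sqrt v-\sqrt u\ge\delta^{d/2}$. This proves (8). ∎

### B.4 The Lower Bounds

*Proof. (Of Theorem 4.2)* Take $\eta=(1+\gamma)/2$. In each case we find an event in a bounded window that forces blue predictions, whatever the other training points are. By the Poisson convergence used after (3), it suffices to estimate the probability of this event for Poisson points.

**Dimension at least three.** Let $\gamma=1/\lambda$. Suppose a location has a blue point within distance $1/\lambda$ and no red point within distance $1+1/\lambda$. The blue point has no collisions, so it survives, and the location is classified blue. This event has probability
$$\left(1-e^{-q\lambda^{1-d}}\right)e^{-p\lambda(1+1/\lambda)^d}\ge c\lambda^{1-d}e^{-\lambda/2}.$$
Integrating over locations and multiplying by $\gamma$ gives the bound.

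**Dimension one.** Let $\gamma=1/\lambda$ and $\zeta(t)=\mathcal B([0,t])-\mathcal R([0,t])$. Consider the event that

1. $|\zeta(t)-3t|\le\lambda/10$ for all $t\in[0,3\lambda]$, and
2. every interval of length 1 in $[-1,3\lambda+1]$ contains between $\lambda/5$ and $\lambda$ points of each color.

As $\lambda\to\infty$, the process $\zeta(\lambda x)/\lambda$ converges to Brownian motion with drift $-1/2$ and variance parameter $1/2$. So the first condition has probability bounded away from zero. The second has probability tending to 1, by Poisson tail bounds and a union bound over a grid of intervals.

On this event, each third $E$ of $[0,3\lambda]$ satisfies
$$\mathcal B(E)-\mathcal R(E^1)\ge3\lambda-\lambda/5-2\lambda>0.$$
By Lemma A.1(b), the first and last thirds each contain a blue survivor.

Suppose a red survivor lies between these two. Take a maximal run of consecutive red survivors there, with endpoints $y\le y'$. The adjacent blue survivors lie to the left of $y-1$ and to the right of $y'+1$. Replace the run by all blue points in $[y-1,y'+1]$. None of these was a survivor, and the new set is separated. Its size increases by at least
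$$\zeta(y')-\zeta(y-)+2\lambda/5\ge\lambda/5,$$
which is impossible. So the entire middle third is classified blue. Formula (3) gives limiting excess risk at least $c\gamma=c/\lambda$.

**Dimension two.** A *lower layer* is a subset of a square that is closed under decreasing either coordinate within the square. We use Shor's lower bound for upright matching [16], in its dual form under Hall's theorem. Give $N$ independent uniform points independent fair signs. Then the expected maximum, over lower layers, of the absolute sum of the signs in the layer is at least $c\sqrt N(\log N)^{3/4}$. Changing one signed point changes this maximum by at most 2. By the bounded differences inequality, it exceeds half the stated bound with probability tending to 1.

First take $\gamma=0$, and let $Q$ be a square of side $\ell=\lceil\exp(C_1\lambda^{2/3})\rceil$. With probability tending to 1 as $\lambda\to\infty$, some lower layer $E\subset Q$ satisfies
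$$|\mathcal B(E)-\mathcal R(E)|\ge cC_1^{3/4}\lambda\ell.$$
Also with probability tending to 1, every unit grid square meeting $Q^1$ contains at most $\lambda$ points, because $\ell^2e^{-c\lambda}\to0$. The boundary of a lower layer has length at most $4\ell$, so $E^1\setminus E$ then contains at most $C\lambda\ell$ points.

Choose $C_1$ large. The points of the more numerous color in $E$ then form a set $A$ with $\#A>\#N(A)$. By symmetry, such a blue set exists with probability at least $1/2-o(1)$.

Now take $\gamma=(\lambda\ell)^{-2}$. The processes on $Q^1$ can be coupled to the symmetric ones so that they differ with probability at most $\gamma\lambda|Q^1|=o(1)$. By Lemma A.1(b), $Q$ contains a blue survivor with probability at least $1/3$. The ball of radius $1/2$ about that survivor is classified blue, and it covers a fraction at least $c/\ell^2$ of $Q$. By (3), the limiting excess risk is at least
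$$c\gamma/\ell^2\ge e^{-C\lambda^{2/3}}.\qquad∎$$
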